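# How Much of the Sample Does a Large-Margin Classifier Use?: Relative Efficiency under Convex Regularization in High-Dimensional Normal Discrimination

Claude

*Autonomous unpublished manuscript*

## Abstract

Relative efficiency measures what a classifier loses by not modeling the data. Its classical values are for fixed dimension and negligible regularization. This paper extends the comparison to an arbitrary convex penalty, for two normal classes with a common covariance, bounded separation, and dimension at most proportional to the sample size $n$. Take any calibrated convex margin loss of at most exponential growth. Suppose that the fit is nondegenerate: it is bounded, some fixed rule improves on a constant, and the data cannot be fitted at no cost. We show that the fitted discriminant function has asymptotically the same distribution as linear discriminant analysis (LDA) with the same penalty, suitably tuned and computed from only $en$ observations. The fraction $e$ is bounded away from one unless the loss is quadratic. It is consistently estimated by a normal scores statistic of the Lagrange multipliers. For balanced classes, every such nonincreasing loss is reproduced in the same way by the squared hinge loss. In this sense the smooth support vector machine is the most efficient large-margin classifier under each penalty.

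**Key words:** Classification; Efficiency; Gaussian Comparison; High Dimension; LDA; Regularization; SVM

## 1 Introduction

A linear classifier can be obtained by estimating a probability model, as in linear discriminant analysis (LDA), or by minimizing a convex function of the margins, as in the support vector machine (SVM) and boosting. When the model is correct, the first approach should need fewer observations. Efron (1975) quantified this for logistic regression under the normal setting. Lee and Wang (2015) did so for the SVM, its variants and boosting. Among the losses that they tabulated, the squared hinge of the smooth SVM was the most efficient, ahead of logistic regression.

These comparisons hold the dimension fixed. In most applications of large-margin methods, the dimension is comparable to the sample size and a penalty shapes the solution. Lee and Wang found in simulations that regularized LDA keeps an advantage there. They could not tell whether it came from modeling or from the different form of regularization, and they proposed extending the efficiency analysis to penalized methods in high dimensions.

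Much is now known about individual methods in this regime. Their limits under normal mixtures are described by a few scalar equations; see Mignacco et al. (2020) for the ridge penalty and Loureiro et al. (2021) for general convex penalties. The closest results on the choice of loss are those of Mai and Liao (2019) and Taheri et al. (2020). They show that squared error gives the smallest limiting error without a penalty and, in the first paper, with a ridge penalty. Those arguments use the explicit form of the solution. For a general penalty there is no such form, and no evident monotone relation between the noise in the coefficients and the error rate.

We take a different route and match the whole distribution of the classifier. The setting is that of two normal classes with a common covariance and dimension $p=O(n)$, under the conditions C1–C5 of Section 2. There are three main results.

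1. A classifier with any convex margin loss and any convex penalty is asymptotically equal in law to LDA with the same penalty on a fraction $e\le 1$ of the sample (Theorem 2). Thus the advantage of modeling persists when the form of regularization is held fixed. The tuning constants of the matching LDA depend on the population.
2. The fraction $e$ can be estimated from the Lagrange multipliers of a single fit. The formula does not involve the loss, the penalty, the dimension or the covariance (Theorem 3).
3. For balanced classes, every nonincreasing loss is equivalent to the smooth SVM on a fraction of the sample (Theorem 4). The numerical finding of Lee and Wang is therefore one case of an optimality property.

That a matching fraction cannot exceed one is a Cauchy–Schwarz inequality, in the spirit of Mai and Liao (2019). The main new point is that a matching convex problem always exists. The smaller sample must be large enough to carry the degrees of freedom of the original fit, and this follows from two inequalities for proximal maps.

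Section 2 sets up the comparison, and Section 3 gives the distribution of penalized coefficients. Section 4 contains the main results, and Section 5 concludes. The longer proofs are in the Appendix.

## 2 Setting and Framework for Comparison

### 2.1 Normal Classes in Growing Dimensions

The labels $y_1,\dots,y_n\in\{-1,1\}$ are regarded as fixed, with class sizes $n_\pm$ and proportions $\pi_\pm=n_\pm/n$. The attributes $x_i\sim N_p(\mu_{y_i},\Sigma)$ are independent, and $\Sigma$ is positive definite. All of $p$, $\pi_\pm$, $\mu_\pm$ and $\Sigma$ may depend on $n$. Let $\Delta$ be the Mahalanobis distance between the classes, $\bar\mu=\pi_+\mu_++\pi_-\mu_-$, and $\|\beta\|_\Sigma^2=\beta'\Sigma\beta$.

Put $z_+=\sqrt{\pi_-/\pi_+}$, $z_-=-\sqrt{\pi_+/\pi_-}$ and $z_i=z_{y_i}$. The $z_i$ have mean zero and variance one. We can write

$$x_i=\bar\mu+\Sigma^{1/2}(z_i\mu+W_i),\qquad \|\mu\|^2=\pi_+\pi_-\Delta^2,$$

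with independent standard normal vectors $W_i$.

### 2.2 Penalized Classification Methods

For a loss $\rho$ and a penalty $J$, the discriminant function $\hat f(x)=\hat\beta_0+\hat\beta'x$ minimizes

$$L_n(\beta_0,\beta)=\frac1n\sum_{i=1}^n\rho\big(y_i(\beta_0+\beta'x_i)\big)+J(\beta).\tag{1}$$

The penalty includes its tuning parameter and may depend on $n$. If a minimizer is not unique, any measurable choice is allowed.

*Penalized LDA* on $m$ observations, with weight $\omega>0$ and class codes $t_+\ne t_-$, minimizes

$$\frac{\omega}{2m}\sum_{i=1}^m(t_{y_i}-\beta_0-\beta'x_i)^2+J(\beta).\tag{2}$$

After the intercept is eliminated, the criterion becomes

$$\frac\omega2\Big[\beta'\hat\Sigma\beta+\hat\pi_+\hat\pi_-\{t_+-t_--\beta'(\hat\mu_+-\hat\mu_-)\}^2\Big]+J(\beta).$$

It uses the data only through the maximum likelihood estimates of the normal model. It gives Fisher's direction for $J=0$, penalized discriminant analysis (Hastie et al. 1995) for quadratic $J$, and the sparse discriminant of Mai et al. (2012) for the $\ell_1$ norm.

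The *smooth SVM*, with $\omega>0$ and $t>0$, minimizes

$$\frac{\omega}{2m}\sum_{i=1}^m\big(t-y_i(\beta_0+\beta'x_i)\big)_+^2+J(\beta).\tag{3}$$

When $J$ is a norm or a squared norm, the constants in (2) and (3) amount to a penalty parameter and a scale factor, together with a cutoff in (2).

We assume the following for a constant $K$ that does not depend on $n$.

**C1.** $p\le Kn$, $\pi_\pm\ge 1/K$ and $\Delta\le K$.

**C2.** $\rho$ is a fixed convex function with $\inf\rho=0$, $\rho'(0)<0$ and $\rho(s)\le Ke^{K|s|}$.

**C3.** $J:\mathbb R^p\to[0,\infty)$ is convex and $J(0)=0$.

**C4.** Some nonrandom $(\beta_0^\circ,\beta^\circ)$ with $\|\beta^\circ\|_\Sigma\le K$ satisfies $EL_n(\beta_0^\circ,\beta^\circ)\le L_0-1/K$, where $L_0=\min_{\beta_0}L_n(\beta_0,0)$.

**C5.** With probability tending to one, $L_n$ has a minimizer with $\|\hat\beta\|_\Sigma\le K$, and $\min L_n\ge 1/K$.

In C2, the existence and sign of $\rho'(0)$ is the calibration condition of Bartlett et al. (2006). The hinge, squared hinge, Huberized hinge, logistic and exponential losses all satisfy C2. Condition C4 says that the penalty does not suppress the signal. Condition C5 excludes fits such as unpenalized logistic regression on separable data.

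**Proposition 1.** *Assume C1–C3. Then C5 holds, with a larger constant, in each of the following cases:*

(i) *$J(\beta)\ge\|\beta\|_\Sigma^2/K$;*

(ii) *the eigenvalues of $\Sigma$ lie in $[1/K,K]$ and $J(\beta)\ge\|\beta\|_1/(K\sqrt n)$;*

(iii) *$p/n$ is below a positive constant depending on $K$.*

*Also C4 holds, with a larger constant, if $\pi_+=\pi_-$, $\Delta\ge1/K$, and $J(\beta)\le|\rho'(0)|\Delta\|\beta\|_\Sigma/4$ for the positive multiples $\beta$ of $\Sigma^{-1}(\mu_+-\mu_-)$ with $\|\beta\|_\Sigma\le1/K$.*

### 2.3 Equivalence and Relative Efficiency

Let $\hat f$ and $\tilde f$ be computed from samples of possibly different sizes. We call them *equivalent* if the two samples can be defined on one probability space so that:

- with probability tending to one, $\|\hat\beta\|_\Sigma$ exceeds a positive constant, and the angle between $\hat\beta$ and $\tilde\beta$ in the $\Sigma$ inner product is at most $n^{-1/4}\log n$;
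- $\|\hat\beta-\tilde\beta\|_\Sigma$ and $\hat f(\bar\mu)-\tilde f(\bar\mu)$ tend to zero in probability.

Equivalent rules disagree on a new case with probability $o_P(1)$, so their error rates in each class agree to this order. The notion concerns distributions: the smaller sample need not be a subset of the larger one under the coupling.

If a method using $n$ observations is equivalent to LDA using $en$, then LDA obtains the same result from a fraction $e$ of the data. This is the sample size interpretation of relative efficiency. It remains meaningful when neither method is consistent.

## 3 Asymptotic Distribution of Penalized Coefficients

From now on we write $\beta$ for $\Sigma^{1/2}\beta$ and use the value of the discriminant function at $\bar\mu$ as its intercept. The transformed penalty still satisfies C3. Each of (1)–(3), with $n$ denoting its sample size, then has the form

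$$L(b,\beta)=\frac1n\sum_{i=1}^n\rho_{y_i}(b+z_i\mu'\beta+W_i'\beta)+J(\beta).\tag{4}$$

The letters $c$ and $K'$ denote positive constants that do not depend on $n$ and may change between occurrences.

Let $R=K+1$. Define $J_n(\beta)=J(\beta)+\|\beta\|^2/n$ for $\|\beta\|\le R$, and $J_n=\infty$ otherwise. This modification is only a device for the proofs.

Take $g\sim N_p(0,I)$. Independently, take $H\sim N(0,1)$ and a label $Y$ drawn with the class proportions, and put $Z=z_Y$. For real $b,M,B$ and positive $S,\tau,A,C$, define

$$\beta^*=\arg\min_\beta\Big\{J_n(\beta)+\frac A2\|\beta\|^2-B\mu'\beta-\frac{C}{\sqrt n}g'\beta\Big\},\tag{5}$$

$$V=b+MZ+SH,\qquad s=\arg\min_x\Big\{\rho_Y(x)+\frac{(x-V)^2}{2\tau}\Big\},\qquad U=\frac{s-V}{\tau}.$$

Here $s$ represents a fitted score, and $U\in-\partial\rho_Y(s)$ its Lagrange multiplier. The seven numbers are required to satisfy

$$E\mu'\beta^*=M,\qquad E\|\beta^*\|^2=S^2,\qquad Eg'\beta^*/\sqrt n=\tau C,\tag{6}$$

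$$EU=0,\qquad EZU=B,\qquad EHU=-AS,\qquad EU^2=C^2.\tag{7}$$

Systems of this kind appear in the papers cited in Section 1. We call a sequence of solutions *regular* if all seven numbers are bounded and $A,C,S\ge c$.

**Lemma 1.** *Under C1–C5, the equations (6)–(7) for problem (1) have a solution for all large $n$, and these solutions can be chosen to form a regular sequence.*

We fix one such sequence. Uniqueness will not be needed.

**Theorem 1.** *Consider (4) under C1 and C3. Let the loss be that of (1) under C2, or that of (2) or (3) with $\omega$, $1/\omega$ and $t_\pm$ or $t$ bounded. Suppose that a regular sequence satisfies (6) exactly and (7) up to $O(1/n)$.*

*Then the minimizers of $L$ over $\mathbb R\times\{\|\beta\|\le R\}$ satisfy $\hat b=b+o_P(1)$ and $\|\hat\beta\|=S+o_P(1)$, uniformly over the set of minimizers. Any measurable choice can be coupled with $\beta^*$ so that, with probability tending to one,*

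$$\Big\|\frac{\hat\beta}{\|\hat\beta\|}-\frac{\beta^*}{S}\Big\|\le K'n^{-1/4}\sqrt{\log n}.$$

*The same holds if the $z_i$ are merely bounded class scores, and if the coefficient $1/n$ in $J_n$ is replaced by any nonnegative $O(1/n)$ sequence.*

The proof uses Gordon's inequality, following its use for the distribution of the lasso by Miolane and Montanari (2021) and Celentano et al. (2023). It requires no smoothness or strong convexity.

The radius $R$ plays no role in the end. Under C5, an unrestricted minimizer of (1) has norm at most $K$, so Theorem 1 gives $S\le K+o(1)$. In any problem with the same $S$, all restricted minimizers are then interior with probability tending to one. By convexity they are exactly the unrestricted minimizers.

Gluing two couplings along $\beta^*$ now gives the following principle. *Any problem covered by Theorem 1 that has sample size of order $n$, and the same $b$ and $\beta^*$ as (1), is equivalent to (1).*

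We record two facts for later use. First, $B\mu+Cg/\sqrt n-A\beta^*\in\partial J_n(\beta^*)$ and $J_n(0)=0$, so

$$BM+\tau C^2-AS^2\ge EJ_n(\beta^*)\ge0.\tag{8}$$

Second, every subsequence of a regular sequence has a further subsequence along which the seven numbers, the class proportions and the parameters of the loss converge. We call this *passing to the limit*. Since $|U|\le|\rho_Y'(V)|\le K'e^{K'|V|}$, both $s$ and $U$ then converge in every $L^q$. If the limit of $\tau$ is zero, their limits are $V$ and $-\rho_Y'(V)$.

In all cases, given $Y$, the score $s$ is a nondecreasing Lipschitz function of $H$ onto $\mathbb R$. The multiplier $U$ is nonincreasing in $H$. It is not constant, since otherwise $\rho_Y$ would be affine.

## 4 Comparisons under a Common Penalty

### 4.1 Comparison with LDA

Define

$$e=\frac{(EZU)^2+(EHU)^2}{EU^2}=\frac{B^2+A^2S^2}{C^2},\qquad d=A\tau.\tag{9}$$

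By Stein's identity, $nd$ is the expected divergence of the proximal map that takes $(B\mu+Cg/\sqrt n)/A$ to $\beta^*$. Thus $d$ is the number of degrees of freedom per observation.

**Theorem 2.** *Assume C1–C5. There are nonrandom bounded constants $\omega\ge c$ and $t_+\ne t_-$, depending on $n$, such that the classifier (1) is equivalent to penalized LDA (2), with the same $J$, computed from $\lceil en_+\rceil$ and $\lceil en_-\rceil$ observations of the two classes. For large $n$,*

$$d+c\le e\le1.$$

*Moreover, $\limsup e<1$ unless $\rho$ is quadratic. If $\rho$ is nonincreasing, then $t_+>t_-$.*

*Proof.* The variables $Z$ and $H$ are orthonormal, so $e\le1$. If $e\to1$ along a subsequence, then $U=BZ-ASH$ in the limit. Both $U$ and $s$ are then affine in $H$, and $s$ ranges over $\mathbb R$. Hence $\rho$ is quadratic.

For the lower bound, pass to the limit. If $\tau=0$, then $d=0<e$. Suppose that $\tau>0$. Given $Y$, the functions $U$ and $s=V+\tau U$ of $H$ are nonconstant and monotone in opposite directions. Their conditional covariance is therefore negative, and averaging over $Y$ gives

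$$\tau\,E\,\mathrm{Var}(U\mid Y)<-S\,EHU=AS^2.$$

There are two classes and $EU=0$, so $E(U\mid Y)=BZ$. It follows that $\tau(C^2-B^2)<AS^2$. Also $0\le EHs=S(1-d)$, so $d\le1$. Therefore

$$dC^2<dB^2+A^2S^2\le eC^2.$$

Every limit thus has $e>d$, which proves $e\ge d+c$.

Now let $m=\lceil en_+\rceil+\lceil en_-\rceil$. Keep $b,M,S,A,B$ and the scores $z_\pm$, and put

$$\tilde C=C\sqrt{m/n},\qquad\tilde\tau=\frac{\tau n}{m},\qquad\frac1\omega=\frac1A-\tilde\tau,\qquad t_\pm=b+\Big(M+\frac BA\Big)z_\pm.$$

Since $m/n\ge d+c$, the weight $\omega$ is positive and bounded, and $\omega\ge A$.

Because $\tilde C/\sqrt m=C/\sqrt n$, the vector $\beta^*$ is unchanged, and (6) holds for sample size $m$. For the loss in (2), the multiplier is

$$\tilde U=\frac{\omega}{1+\omega\tilde\tau}(t_Y-V)=BZ-ASH.$$

The class proportions have changed by $O(1/n)$, and $\tilde C^2=B^2+A^2S^2+O(1/n)$. Hence $\tilde U$ satisfies (7) up to $O(1/n)$. The equivalence follows from the principle stated after Theorem 1.

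Finally, (8) gives

$$B\Big(M+\frac BA\Big)=(BM+\tau C^2-AS^2)+\frac{C^2(e-d)}{A}\ge c.\tag{10}$$

Thus $t_+\ne t_-$. If $\rho$ is nonincreasing, then $ZU\ge0$, so $B>0$ and $t_+>t_-$. ∎

LDA is free to ignore observations. Consequently, no loss covered by Theorem 2 has an asymptotically smaller error than the best penalized LDA with the same penalty and at most $n$ observations. The bound $e>d$ shows that the fraction saved in this way is less than $1-d$.

### 4.2 Estimation of the Efficiency

Let $\hat u_1,\dots,\hat u_n$ be Lagrange multipliers for (1). In the original coordinates, with $\rho_y(s)=\rho(ys)$, they satisfy

$$\hat u_i\in-\partial\rho_{y_i}(\hat f(x_i)),\qquad\sum_i\hat u_i=0,\qquad\frac1n\sum_i\hat u_ix_i\in\partial J(\hat\beta).$$

For the SVM they are the signed dual coefficients, and for logistic regression they are the residuals.

Let $k_i$ be the rank of $\hat u_i$ within its class, with ties broken arbitrarily. Put $q_i=\Phi^{-1}\{k_i/(n_{y_i}+1)\}$, where $\Phi$ is the standard normal distribution function.

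**Theorem 3.** *Under C1–C5,*

$$\hat e=\frac{(\sum_iz_i\hat u_i)^2+(\sum_iq_i\hat u_i)^2}{n\sum_i\hat u_i^2}=e+o_P(1).$$

The statistic is a two-sample relative of the normality statistic of Shapiro and Francia (1972). A method is efficient to the extent that its multipliers look like two normal samples with a common variance.

### 4.3 Comparison with the Smooth SVM

Squared error penalizes large positive margins, which a large-margin loss does not do. We now find the best loss under this restriction. Let $\phi$ be the standard normal density and

$$\Theta(a)=E(a-H)_+=a\Phi(a)+\phi(a).$$

The ratio $\Theta/\Phi$ increases from $0$ to $\infty$, with derivative $\mathrm{Var}(H\mid H<a)$. The following inequality takes the place of the covariance inequality used for Theorem 2.

**Lemma 2.** *Let $r\ge0$ be nonincreasing, nonconstant and 1-Lipschitz, with $r(h)+h\to-\infty$ as $h\to-\infty$. Define $a$ by $\Theta(a)/\Phi(a)=Er(H)/\{-EHr(H)\}$. Then*

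$$E\,r(H)^2<E\,r(H)(a-H).$$

**Theorem 4.** *Assume C1–C5, $n_+=n_-$, and that $\rho$ is nonincreasing. Define $a$ by $\Theta(a)/\Phi(a)=B/(AS)$, and put*

$$e_0(a)=\frac{\Theta(a)^2+\Phi(a)^2}{a\Theta(a)+\Phi(a)},\qquad e_1=\frac{e}{e_0(a)}.\tag{11}$$

*Then $e_1\le1$. For suitable nonrandom $\omega,t>0$, the classifier (1) is equivalent to the smooth SVM (3), with the same $J$, computed from $\lceil e_1n/2\rceil$ observations of each class. Moreover, $\limsup e_1<1$ unless $\rho(s)=c_1(c_2-s)_+^2$ for some $c_1,c_2>0$.*

*Proof.* Let $U_+(v)$ be the multiplier of a positive case with $V=v$. By symmetry,

$$2EU=EU_+(b+M+SH)-EU_+(-b+M+SH).$$

This is odd and strictly decreasing in $b$, so $b=0$. The function $\psi(h)=U_+(M+Sh)$ is nonnegative, and

$$E\psi=B,\qquad EH\psi=-AS,\qquad E\psi^2=C^2.$$

By (10), $B\ge c$, so $a$ is bounded.

Put $k=AS/\Phi(a)$ and $\tilde\psi(h)=k(a-h)_+$. Then $\tilde\psi$ and $\psi$ have the same inner products with $1$ and $H$. Since $E(a-H)_+^2=a\Theta(a)+\Phi(a)$,

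$$e_1C^2=E\tilde\psi^2=kE\tilde\psi(H)(a-H)=kE\psi(H)(a-H)\le E\psi\tilde\psi.\tag{12}$$

The Cauchy–Schwarz inequality gives $e_1\le1$. Equality in a limit forces $\psi=\tilde\psi$, and then $\rho$ is a squared hinge.

Let $m=2\lceil e_1n/2\rceil$, and define $\tilde C$ and $\tilde\tau$ as in the proof of Theorem 2. Put

$$\frac1\omega=\frac Sk-\tilde\tau,\qquad t=M+aS.$$

We claim that $e_1S/k-\tau\ge c$. Pass to the limit. The claim is clear if $\tau=0$. If $\tau>0$, the function $r=\tau\psi/S$ satisfies the assumptions of Lemma 2. Together with (12), the lemma gives

$$\frac{\tau^2C^2}{S^2}<\frac\tau S\cdot\frac{e_1C^2}{k},$$

which proves the claim. Thus $\omega$ and $1/\omega$ are positive and bounded. Also, by (8) and (12),

$$Bt=(BM+\tau C^2-AS^2)+C^2(e_1S/k-\tau)>0,$$

so $t>0$.

For the loss in (3), the multiplier is $\tilde\psi(H)$ in the positive class and $-\tilde\psi(-H)$ in the negative class. It satisfies (7) up to $O(1/n)$, and $\beta^*$ is unchanged. The equivalence follows as before. ∎

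For the smooth SVM itself, $e=e_0(a)$ and $\Phi(a)=P(U\ne0)$. Its efficiency in the balanced case is thus one function of the probability of a nonzero multiplier, whatever the penalty, dimension and covariance. Table 1 gives some values.

**Table 1:** Efficiency (11) of the smooth SVM relative to LDA with the same penalty

| $\Phi(a)$ | 0.10 | 0.25 | 0.50 | 0.75 | 0.90 |
|---|---|---|---|---|---|
| $e_0(a)$ | 0.311 | 0.567 | 0.818 | 0.950 | 0.990 |

### 4.4 The Unpenalized Case

Let $J=0$ and assume C1–C5. With probability tending to one, $\beta^*=(B\mu+Cg/\sqrt n)/(A+2/n)$. Hence

$$AM=B\|\mu\|^2+o(1),\qquad A^2S^2=B^2\|\mu\|^2+C^2p/n+o(1).$$

By (9), $(e-p/n)C^2=B^2(1+\|\mu\|^2)+o(1)$. Here $|B|\ge c$ by (10), and $\|\mu\|\ge c$ by C4 and (18) below. The angle $\gamma$ between $\hat\beta$ and the Bayes direction therefore satisfies

$$\tan^2\gamma=\Big(1+\frac1{\pi_+\pi_-\Delta^2}\Big)\frac{p}{en-p}+o_P(1).$$

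This is the classical formula for Fisher's direction with $en$ observations. It is strictly decreasing in the sample size. When $p/n$ has a positive limit, $e$ is consequently the only matching fraction, up to $o(1)$.

If instead $p/n\to0$, then $\tau\to0$. For balanced classes, (9) reduces to

$$e=\Big(1+\frac{\Delta^2}4\Big)\frac{\{E\rho'(M+SH)\}^2}{E\rho'(M+SH)^2}+o(1).$$

This is $(1+\Delta^2/4)\,P(M+SH<1)$ for the hinge loss and $(1+\Delta^2/4)\exp(-\Delta^2/4)$ for the exponential loss. Both agree with the fixed-dimensional efficiencies of Lee and Wang (2015).

## 5 Conclusion

For nondegenerate fits in the normal setting with $p=O(n)$, replacing LDA by a convex margin loss has the same asymptotic effect as discarding part of the sample and retuning. This holds for every convex penalty, so the advantage of modeling does not depend on a difference in the form of regularization. The part discarded can be estimated from the fit itself. For balanced classes, it separates into a factor $e_0(a)$ due to the monotonicity of the loss and a factor $e_1$ due to its departure from the squared hinge.

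Several limits should be kept in view. The matching constants depend on the population, and for a general penalty we do not claim that $e$ is the smallest matching fraction. The bound on the angle does not distinguish sample sizes when the random error in the direction is below $n^{-1/4}\log n$. The proof that $e>d$ uses correct labels, and it does not extend as it stands to mislabeled data. Normality also matters, since squared error need not be optimal for other mixtures (Mai and Liao 2024). Nonconvex penalties and more than two classes remain open.

## Appendix

This appendix contains the proofs omitted from Sections 2–4. Write $\langle u,v\rangle_n=n^{-1}\sum_iu_iv_i$, with norm $\|\cdot\|_n$. Let $\rho_i=\rho_{y_i}$, with convex conjugate $\rho_i^*$. The symbol $\epsilon_n$ denotes a term that is $O_P(n^{-1/2})$, uniformly in any free variables.

### Gaussian Comparison

We use the inequality of Gordon (1985) in the following form (Thrampoulidis et al. 2015; Miolane and Montanari 2021). Let $W,g,h$ have independent standard normal entries. Let $(b',\beta)$ and $u$ range over compact sets, and let $\Psi$ be continuous. Then, for every $x$,

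$$P\Big(\min_{b',\beta}\max_u\{u'W\beta+\Psi\}<x\Big)\le2P\Big(\min_{b',\beta}\max_u\{\|\beta\|h'u+\|u\|g'\beta+\Psi\}\le x\Big).$$

Let $D=[b-1,b+1]\times\{\|\beta\|\le R\}$, and let each $-u_i$ vary over the range of $\partial\rho_i$. Define

$$Q(u)=\min_{(b',\beta)\in D}\Big[\frac1n\sum_i\{-u_i(b'+z_i\mu'\beta+W_i'\beta)-\rho_i^*(-u_i)\}+J(\beta)\Big],$$

$$F(b',\beta;u)=\frac1n\sum_i\{-u_i(b'+z_i\mu'\beta+\|\beta\|h_i)-\rho_i^*(-u_i)\}-\|u\|_n\frac{g'\beta}{\sqrt n}+J(\beta).$$

By the minimax theorem, $\sup Q=\min_DL$.

The range of $u$ is an increasing union of compact boxes on which the conjugates are continuous. Apply Gordon's inequality on these boxes, once as stated and once with the roles of the variables exchanged, and take monotone limits. For nonrandom closed sets $T\subset D$ and $\mathcal U$, this gives

$$P\big(\min_TL<x\big)\le2P\big(\min_T\sup_uF\le x\big),\tag{13}$$

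$$P\big(\sup_{\mathcal U}Q>x\big)\le2P\big(\sup_{u\in\mathcal U}F(b,\beta^*;u)\ge x\big).\tag{14}$$

Let $v_i,s_i,u_i^*$ be the values of $V,s,U$ at $(Y,H)=(y_i,h_i)$. Put $\mathcal L=E\rho_Y(s)+EJ(\beta^*)$ and

$$\mathcal D(u)=\frac1n\sum_i\{\rho_i(s_i)+\rho_i^*(-u_i)+u_is_i\},\qquad\mathcal A(u)=\|u\|_n\|u^*\|_n-\langle u,u^*\rangle_n.$$

Both are nonnegative and vanish at $u^*$.

**Lemma 3.** *Suppose that the assumptions of Theorem 1 hold. Alternatively, for problem (1) under C1–C3, suppose that (6)–(7) hold exactly, that $b,M,S,A,B,C,\tau C$ and $C/A$ are bounded, and that $\tau C\ge c$. Then*

$$F(b,\beta^*;u)\le\mathcal L-\tfrac12\mathcal D(u)-\tau\mathcal A(u)+\epsilon_n\quad\text{for all }u,\tag{15}$$

*and $\min_DL\le\mathcal L+\epsilon_n$.*

*Proof.* The vector $\beta^*$ is bounded by $R$ and is $C/(A\sqrt n)$-Lipschitz in $g$. The Gaussian Poincaré inequality and $p\le Kn$ give

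$$\mu'\beta^*=M+\epsilon_n,\qquad\|\beta^*\|=S+\epsilon_n,\qquad g'\beta^*/\sqrt n=\tau C+\epsilon_n.$$

The minimum in (5) is $CR/\sqrt n$-Lipschitz in $g$. Subtracting the other terms gives $J(\beta^*)=EJ(\beta^*)+\epsilon_n$.

The function $\tau U$ is $S$-Lipschitz in $H$ and has bounded second moment, so $|s|\le K'(1+|H|)$. By Chebyshev's inequality, $\tau\|u^*\|_n=\tau C+\epsilon_n$ and $n^{-1}\sum_i\rho_i(s_i)=E\rho_Y(s)+\epsilon_n$. Substituting $v_i=s_i-\tau u_i^*$, we obtain

$$F(b,\beta^*;u)=\mathcal L-\mathcal D(u)-\tau\mathcal A(u)+\epsilon_n(1+\|u\|_n).\tag{16}$$

For every $\xi\in\mathbb R^n$, Fenchel's inequality gives

$$\mathcal D(u)\ge\frac1n\sum_i\{\rho_i(s_i)-\rho_i(s_i+\xi_i)-u_i\xi_i\}.$$

For an index set $I$, take $\xi$ of Euclidean length $N$ in the direction of $-u1_I$. Then $|\xi_i|\le N$, and the exponential bound on the subgradients yields

$$\|u1_I\|_n\le\frac{\sqrt n\,\mathcal D(u)}N+K'e^{K'N}\big\|e^{K'|s|}1_I\big\|_n.\tag{17}$$

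Take $I=\{1,\dots,n\}$ and $N=2\sqrt n\,\bar\epsilon_n=O_P(1)$, where $\bar\epsilon_n$ bounds the factor $\epsilon_n$ in (16). This absorbs the last term of (16) and proves (15). The final assertion follows from (14). ∎

### Proof of Lemma 1

We use a convex program in $L^2$, a device also used by Celentano et al. (2023) and Bellec and Koriyama (2023). Minimize $E\rho_Y(s)+EJ_n(\beta)$ over functions $s(Y,H)$ and $\beta(g)$ and numbers $b,S$, subject to

$$\|\beta\|_{L^2}\le S,\qquad\|s-V\|_{L^2}\le\zeta.$$

Here $\zeta=Eg'\beta/\sqrt n$, $M=E\mu'\beta$ and $V=b+MZ+SH$.

*Existence of a minimizer.* Both $\zeta$ and $|M|$ are at most $K'\|\beta\|_{L^2}\le K'R$. Since $\rho(x)\ge|\rho'(0)|(-x)_+$, the objective is at least $c(|b|+S)-K'$. Weak compactness gives a minimizer, with $b$ and $S$ bounded uniformly in $n$. The point in C4 is feasible with $s=V$, so the minimum is at most $L_0-c$.

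Let $b^\circ$ attain $L_0$. Choose $u^\circ_y\in-\partial\rho_y(b^\circ)$ with $Eu_Y^\circ=0$; these numbers are bounded. Every feasible point satisfies

$$E\rho_Y(s)\ge L_0-Eu_Y^\circ(s-b^\circ)\ge L_0-K'(\zeta+|M|).\tag{18}$$

Hence $\|\beta\|_{L^2}\ge c$ at the minimizer.

*The equations.* The point $\beta=\beta^\circ1\{g'\beta^\circ>0\}$, with $S=R$ and $s=V$, is strictly feasible. There are therefore multipliers $\alpha\ge0$ and $C\ge0$ for the two constraints, and an element $U\in C\,\partial\|\cdot\|_{L^2}(s-V)$, such that

$$U\in-\partial\rho_Y(s),\qquad EU=0,\qquad\alpha=-EHU,\qquad B\mu+\frac{Cg}{\sqrt n}-A\beta\in\partial J_n(\beta).$$

Here $B=EZU$ and $A=\alpha/\|\beta\|_{L^2}$.

If $C=0$, then $U=0$ and $0\in\partial J_n(\beta)$. This forces $\beta=0$, so $C>0$.

For an independent copy $(\tilde g,\tilde\beta)$, strong convexity of $J_n$ gives

$$C(g-\tilde g)'(\beta-\tilde\beta)/\sqrt n\ge2\|\beta-\tilde\beta\|^2/n.$$

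Thus $\zeta>0$ unless $\beta$ is constant. A constant $\beta$ would require $\partial J_n(\beta)=\mathbb R^p$, which is impossible.

Consequently $\|s-V\|_{L^2}=\zeta>0$, $EU^2=C^2$, and $s=V+\tau U$ with $\tau=\zeta/C$. So $s$ is the proximal point defined in Section 3. Then $U$ is nonincreasing and nonconstant in $H$, which gives $\alpha>0$ and $S=\|\beta\|_{L^2}$. This proves (6)–(7).

*Regularity.* We already know that $b,M,S$ and $\tau C$ are bounded and that $S\ge c$. The bound on $|U|$ shows that $A,B,C$ are bounded. If $\tau$ is bounded, passing to the limit gives $C\ge AS=-EHU\ge c$.

Suppose that $\tau\to\infty$ along a subsequence, on which we may assume that $b,M,S,\pi_\pm$ converge. Since $s$ stays bounded in $L^2$, the loss attains its infimum, and $s$ converges to the projection of $V$ on $\arg\min\rho_Y$. This is a proper interval, so $s-V$ has a nonconstant nonincreasing limit. Thus $\tau C$ and $\tau AS$ have positive finite limits.

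It follows that $A,B,C\to0$ with $C/A$ bounded. Also $E\rho_Y(s)\to0$, and $EJ(\beta^*)\to0$ by (8). Lemma 3 now gives $\inf L\to0$ in probability, contrary to C5. ∎

### Proof of Theorem 1

It suffices to argue along subsequences, so we pass to the limit. Put $x_n=\mathcal L+n^{-1/2}\log n$. We first locate the points $(b',\beta)\in D$ for which

$$\sup_uF(b',\beta;u)\le x_n.\tag{19}$$

*Direction.* The sample versions of (7) hold for $u^*$ up to $\epsilon_n$. Hence, uniformly on $D$,

$$F(b',\beta;u^*)=G+J(\beta)-B\mu'\beta-\frac{C}{\sqrt n}g'\beta+A\|\beta^*\|\|\beta\|+\epsilon_n,$$

where $G$ does not depend on $(b',\beta)$. By (16), $F(b,\beta^*;u^*)=\mathcal L+\epsilon_n$. The subgradient inequality for $J_n$ at $\beta^*$ therefore gives

$$F(b',\beta;u^*)\ge\mathcal L+A\big(\|\beta\|\|\beta^*\|-\beta'\beta^*\big)+\epsilon_n.\tag{20}$$

Put $\theta=\|\beta\|/\|\beta^*\|$. With probability tending to one, (19) implies

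$$\|\beta-\theta\beta^*\|^2=2\theta\big(\|\beta\|\|\beta^*\|-\beta'\beta^*\big)\le K'n^{-1/2}\log n.\tag{21}$$

*Length and intercept.* Let $s_i'=b'+\theta(s_i-b)$. By (21) and $\|g\|=O_P(\sqrt n)$, for $\|u\|_n=O_P(1)$ we have

$$F(b',\beta;u)=\frac1n\sum_i\{-u_is_i'-\rho_i^*(-u_i)\}-\theta\tau\mathcal A(u)+J(\beta)+o_P(1).$$

Choose $u_i'\in-\partial\rho_i(s_i')$ and take $u=u^*+\eta(u'-u^*)$ with $0<\eta<1$. The sum is concave in $u$, and $\mathcal A(u)\le\|u-u^*\|_n^2/2$. Thus

$$F(b',\beta;u)-F(b',\beta;u^*)\ge\eta\,\Gamma_n(b',\theta)-\eta^2O_P(1)-o_P(1),$$

where

$$\Gamma_n(b',\theta)=\frac1n\sum_i\{\rho_i(s_i')-\rho_i(s_i)+u_i^*(s_i'-s_i)\}\ge0.$$

By (19) and (20), the left side is at most $o_P(1)$. Letting $\eta\to0$ gives $\Gamma_n(b',\theta)=o_P(1)$, uniformly over the points satisfying (19).

The convex functions $\Gamma_n$ converge in probability, uniformly on compact sets, to the corresponding expectation $\Gamma$. Suppose that $\Gamma(b',\theta)=0$. Since $s$ has full support, each $\rho_y$ is affine between $x$ and $b'+\theta(x-b)$, for every $x$. Unless $(b',\theta)=(b,1)$, there is then a point $x_0$ such that both losses are affine on each side of $x_0$.

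This is false for (2) and (3). For (1), nonnegativity would make $x_0$ a minimizer of both losses, whereas $\rho'(0)<0$ puts their minimizers on opposite sides of zero. Thus $\Gamma$ vanishes only at $(b,1)$. It follows that (19) implies $b'=b+o_P(1)$ and $\|\beta\|=S+o_P(1)$.

*Transfer to $L$.* By Lemma 3, $P(\min_DL<x_n)\to1$. Apply (13) to the part of $D$ where $|b'-b|+|\|\beta\|-S|\ge\delta$, for each $\delta>0$. This proves the assertions about the intercept and length for minimizers over $D$. The restriction on the intercept is then inactive and can be dropped by convexity.

*Coupling.* Let $r_n=K'n^{-1/4}\sqrt{\log n}$. For a closed subset $T$ of the unit sphere, put $X_T=\mathrm{dist}(\beta^*/S,T)$. Applying (13) to the cone over $T$ and using (21), we obtain

$$P(\hat\beta/\|\hat\beta\|\in T)\le2P(X_T\le r_n)+o(1),$$

uniformly in $T$. The Poincaré inequality gives $\mathrm{Var}\,X_T=O(1/n)$, so

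$$P(X_T\le r_n)\,P(X_T>2r_n)\le r_n^{-2}\,\mathrm{Var}\,X_T=o(1).$$

One of the two factors is therefore $o(1)$. In either case,

$$P(\hat\beta/\|\hat\beta\|\in T)\le P(X_T\le2r_n)+o(1),$$

uniformly in $T$. By the theorem of Strassen (1965), such an inequality for all closed sets yields a coupling under which the distance exceeds $2r_n$ with probability $o(1)$. ∎

### Proof of Theorem 3

Pass to the limit and fix $N_0$. We first show that $\|u-u^*\|_n=o_P(1)$, uniformly over all $u$ with

$$F(b,\beta^*;u)\ge\mathcal L-N_0/\sqrt n.$$

For such $u$, (15) gives $\mathcal D(u)+\tau\mathcal A(u)=O_P(n^{-1/2})$. By (17), $\|u\|_n=O_P(1)$. Taking $N$ large in (17) also shows that $\|u1_I\|_n=o_P(1)$ whenever $|I|=o_P(n)$.

Let $\mathcal D_i$ be the $i$th summand of $\mathcal D(u)$. Fenchel's inequality at $s_i\pm\eta$ gives

$$|u_i-u_i^*|\le\{\rho_i(s_i+\eta)+\rho_i(s_i-\eta)-2\rho_i(s_i)+\mathcal D_i\}/\eta.$$

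Let $I_0$ consist of those $i$ for which $\rho_i$ is differentiable at the limiting score $s(y_i,h_i)$. Average over $I_0$, and let $n\to\infty$ and then $\eta\to0$. This gives

$$\frac1n\sum_{i\in I_0}|u_i-u_i^*|=o_P(1).\tag{22}$$

If the limit of $\tau$ is zero, $I_0$ almost surely contains every index. Then (22) and the bound on $\|u1_I\|_n$ prove the assertion.

If the limit is positive, $\mathcal A(u)\to0$. Hence $\|u-\theta u^*\|_n=o_P(1)$ with $\theta=\|u\|_n/\|u^*\|_n$. The set on which $\rho'$ exists and is nonzero has positive Lebesgue measure. So does its preimage under $s$, because $s$ is Lipschitz and onto. Therefore (22) forces $\theta\to1$, and the assertion holds again.

The form $\langle q(u),u\rangle_n$ is the maximum of $\langle q,u\rangle_n$ over permutations of the normal scores within classes. It is therefore Lipschitz in $u$. Within each class, $u_i^*$ is nondecreasing in $-h_i$, and the ordered values of $-h_i$ approach the normal scores in $\|\cdot\|_n$. Hence $\langle q(u^*),u^*\rangle_n=AS+o_P(1)$.

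Now apply (14) to the closed set

$$\mathcal U=\big\{u:\ |\langle z,u\rangle_n^2+\langle q(u),u\rangle_n^2-e\|u\|_n^2|\ge\delta\|u\|_n^2\big\}.$$

We obtain $P(\sup_{\mathcal U}Q>\mathcal L-N_0/\sqrt n)\to0$ for every $N_0$. On the other hand, with probability tending to one, $Q(\hat u)=\min_DL$, and this is at least $\mathcal L+\epsilon_n$ by (13) and (20). Thus $P(\hat u\in\mathcal U)\to0$. ∎

### Proof of Lemma 2

For $0\le k<\sup r$, let $r_k=(r-k)_+$ and $T=\sup\{h:r(h)>k\}$, which may be $+\infty$. Put

$$X_0=Er_k(H),\qquad X_1=-EHr_k(H).$$

Both are positive. Define $a=a(k)$ by $\Theta(a)/\Phi(a)=X_0/X_1$, call this ratio $\Lambda$, and set

$$G(k)=E\,r_k(H)\{a-H-r_k(H)\}=aX_0+X_1-Er_k^2.$$

We must show that $G(0)>0$.

With $\lambda=X_0/\Theta(a)$, the function $r_k(h)-\lambda(a-h)_+$ is orthogonal to $1$ and $H$. If $\lambda\ge1$, it is negative near $-\infty$, nondecreasing up to $a$, and nonnegative beyond $a$. A function with one change of sign cannot be orthogonal to both $1$ and $H$. Hence $X_0<\Theta(a)$.

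Also $aX_0+X_1=\lambda E(a-H)_+^2\ge0$, so

$$\liminf_{k\uparrow\sup r}G(k)\ge0.\tag{23}$$

If $T\le a$, the Lipschitz condition gives $r_k(h)\le(a-h)_+$, with strict inequality near $-\infty$. Then $G(k)>0$.

Suppose that $T>a$. The right derivatives in $k$ of $X_0$, $X_1$ and $Er_k^2$ are $-\Phi(T)$, $-\phi(T)$ and $-2X_0$. Write

$$\sigma^2=\mathrm{Var}(H\mid H<a)=1-\Lambda\phi(a)/\Phi(a).$$

The right derivative of $G$ is then $2X_0-\chi(T)$, where

$$\chi(x)=a\Phi(x)+\phi(x)+\frac\Lambda{\sigma^2}\{\Phi(x)-\Lambda\phi(x)\}.$$

Direct calculation gives

$$\chi(a)=2\Theta(a),\qquad\chi'(x)=\phi(x)\Big\{\frac{\Lambda}{\sigma^2}(1+a\Lambda)+\Big(\frac{\Lambda^2}{\sigma^2}-1\Big)(x-a)\Big\}.$$

Given $H<a$, the positive variable $a-H$ has mean $\Lambda$, variance $\sigma^2$ and second moment $1+a\Lambda$. Its density is log-concave, so it has an increasing failure rate and $\sigma\le\Lambda$ (Barlow and Proschan 1975). Thus $\chi'\ge0$ on $[a,\infty)$, and

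$$\chi(T)\ge2\Theta(a)>2X_0.$$

The continuous function $G$ therefore has a negative right derivative wherever $G\le0$. If $G(0)\le0$, it would be strictly decreasing throughout, contrary to (23). ∎

### Proof of Proposition 1

Let $N(b,\beta)=n^{-1}\sum_i\{-y_if(x_i)\}_+$. This function is positively homogeneous, and the empirical loss is at least $|\rho'(0)|N$. By C1, $EN\ge c(|b|+\|\beta\|)$.

On any subset of $\{|b|+\|\beta\|=1\}$, symmetrization, contraction and Gaussian concentration give

$$\sup|N-EN|\le K'E\sup|g'\beta|/\sqrt n+o_P(1).$$

In case (iii), the first term on the right is at most $K'\sqrt{p/n}$, which is small.

In case (ii), restrict to $\|\Sigma^{-1/2}\beta\|_1\le\delta\sqrt n$. Thresholding the coordinates of $\Sigma^{1/2}g$ at a level $x$ bounds $E\sup|g'\beta|/\sqrt n$ by

$$x\delta+K'\{E(\sqrt K|H|-x)_+^2\}^{1/2}.$$

This is small if $x$ is large and then $\delta$ is small. Outside the cone generated by this restriction, $J(\beta)\ge\delta(|b|+\|\beta\|)/K$.

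In both cases, with probability tending to one, $L\ge c(|b|+\|\beta\|)$ everywhere. In case (i), $L\ge\|\beta\|^2/K$, and $L$ is coercive because both classes are present. Since $L(0,0)=\rho(0)$, a minimizer with bounded $\|\hat\beta\|$ exists in all three cases.

The subgradients used in (18) also give $L\ge L_0-K'\|\beta\|$ with probability tending to one, and $L_0\ge\rho(0)/K$. Together with the preceding bounds, this shows that $\min L\ge c$.

For C4, take $b=0$ and $\beta=\theta\mu/\|\mu\|$. Here $L_0=\rho(0)$, and the expected loss is $\rho(0)+\theta\rho'(0)\Delta/2+o(\theta)$, uniformly in $n$. A sufficiently small fixed $\theta$ proves the claim. ∎
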